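# Undecidability of the Channel Reliability Function between the Random Coding and Sphere Packing Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reliability function of a discrete memoryless channel lies between the random coding bound and the sphere packing bound. We show that in the worst case no algorithm can say more. Given a Turing machine, an accuracy $\varepsilon$ and a rational piecewise linear convex shape for the sphere packing curve, we compute a channel with positive rational entries and capacity close to a known integer $c$. At all rates in $[\varepsilon c,(1-\varepsilon)c]$, its reliability function is within $\varepsilon c$ of the sphere packing bound if the machine halts, and within $\varepsilon c$ of the random coding bound otherwise. The alphabets depend on the input. In particular, when the alphabets may vary, no algorithm approximates the reliability function even if both the rate and the exponent may be wrong by an arbitrary fixed factor.

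**Keywords:** Turing computability, channel reliability function, random coding bound, sphere packing bound

## 1. Introduction

Shannon [14] showed that a discrete memoryless channel $W$ allows reliable transmission at every rate $R$ below its capacity $C(W)$. The optimal error probability then decays exponentially in the block length, and the exponent $E(W,R)$ is the reliability function. It lies between the random coding bound $E_{\rm r}$ and the sphere packing bound $E_{\rm sp}$, which agree above the critical rate [9, 15]. At lower rates, sharper bounds are known for many channels (see [7, 15]), but there is no general formula.

Boche and Deppe [3] asked whether an algorithm could replace a formula. Their main theorem states that $E$ is not a Turing computable performance function. That notion requires the algorithm to find the interval on which $E$ is finite. The obstruction is the left endpoint of this interval, the zero-error capacity, which cannot be computed when the channel entries are given by programs. The argument therefore does not concern the values of $E$. It also does not apply to channels with positive entries, where the endpoint is zero. They leave open whether $E$ has nontrivial computable upper bounds.

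We determine what can be computed in the worst case. For positive rational channels, $E_{\rm r}$ and $E_{\rm sp}$ are computable. We show that it is undecidable whether $E$ follows the first or the second, up to any prescribed fraction of the capacity. This holds simultaneously at all rates outside arbitrarily short end intervals, and for every shape of the two curves, up to scaling and uniform approximation. Hence no computable upper bound improves uniformly on $E_{\rm sp}$, and no computable lower bound improves uniformly on $E_{\rm r}$. The statement is analogous to Håstad's optimal inapproximability theorems [11]. Unlike in [3], our alphabets are not fixed: they depend on the machine and the accuracy.

Elkouss and Pérez-García [8] proved uncomputability of capacity for channels with memory. Two recent papers are closer to ours. Xiao [18] shows that quantum capacity cannot be approximated within one qubit. Wydaeghe [17] finds the optimal order of the additive error for Gaussian relay networks. Like Xiao, we start from the subgroup tests of [4, 5] and let input letters describe coloured neighbourhoods in an unknown finite action. To reach the two classical bounds, however, we need a gap that covers almost all rates. We obtain it from the polynomial Freiman–Ruzsa theorem [10], applied to a long code in the sense of [2]. We transfer it to a single channel by using Shearer's argument [6] at many time scales.

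Section 2 collects the definitions and the results that we cite. Section 3 proves an entropy inequality that holds for non-halting machines and fails by an arbitrarily large factor for halting ones. Section 4 proves the main result, Theorem 9. Section 5 gives its consequences for upper and lower bounds.

## 2. Definitions and Basic Results

### 2.1. Basic Concepts from Computability Theory

Turing machines are run on the empty input. Recall that the set of non-halting machines is not recursively enumerable.

Let $\Gamma$ be the free group on a finite set $S$. We write $e$ for its identity and $B_j$ for its ball of radius $j$. All actions are on the right. A *test* consists of $S$, a radius $r_0\ge1$ and a family $\mathcal P$ of subsets of $B_{r_0}$. A point $\omega$ of a $\Gamma$-set *passes* if $\{g\in B_{r_0}:\omega g=\omega\}\in\mathcal P$.

**Theorem 1** ([4, Theorems 7.3–7.4], [5, Theorem 2.31]; combined in [18, Proposition 2]). *From a Turing machine $M$ one can compute a test and a rational $\gamma>0$ with the following properties. If $M$ halts, there is a nonempty finite $\Gamma$-set in which every point passes. Otherwise, at least a fraction $\gamma$ of the points fail in every nonempty finite $\Gamma$-set.*

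In the cited version a point faces a random challenge. We require it to pass all challenges of positive probability.

### 2.2. Basic Concepts of Information Theory

Logarithms are to base 2. A channel is *positive* if all its entries are positive. A rational channel is given to an algorithm as a finite matrix. Let $P_{e,\max}(W,R,n)$ be the least maximal error probability of a code of length $n$ with $\lceil2^{nR}\rceil$ messages. Put

$$E(W,R)=\limsup_{n\to\infty}-\frac1n\log P_{e,\max}(W,R,n),$$

$$E_0(\lambda)=\max_P\,-\log\sum_y\Big(\sum_xP(x)W(y|x)^{1/(1+\lambda)}\Big)^{1+\lambda},$$

$$E_{\rm r}(W,R)=\max_{0\le\lambda\le1}(E_0(\lambda)-\lambda R),\qquad E_{\rm sp}(W,R)=\sup_{\lambda\ge0}(E_0(\lambda)-\lambda R).$$

Then $E_{\rm r}\le E\le E_{\rm sp}$ [9, 15]. For positive $W$ we have $E_0\le-\log\min W(y|x)$. Both bounds are therefore computable for positive rational $W$ and rational $R>0$.

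**Definition 2.** A *profile* is a convex, strictly decreasing, piecewise linear function $f:[0,1]\to[0,\infty)$ with $f(1)=0$, whose breakpoints and slopes are rational. We put

$$f_{\rm r}(r)=\min_{r\le\theta\le1}\big(f(\theta)+\theta-r\big).$$

The passage from $f$ to $f_{\rm r}$ is the usual passage from $E_{\rm sp}$ to $E_{\rm r}$. The sphere packing curve of any positive channel of positive capacity, with both axes divided by the capacity, is a uniform limit of profiles.

### 2.3. Basic Results from Additive Combinatorics

For random vectors in $\mathbb F_2^n$, let $d[A;B]=H(A'+B')-\frac12H(A)-\frac12H(B)$, where $A',B'$ are independent copies of $A,B$. Let $U_V$ be uniform on the subspace $V$.

**Theorem 3** ([10, Lemma A.2 and Theorem 1.8]). *Let $A,B$ be jointly distributed in $\mathbb F_2^n$ and let $Z=A+B$.*

1. *$\mathbb E_z\,d[(A|Z=z);(B|Z=z)]\le3I(A;B)+2H(Z)-H(A)-H(B)$.*
2. *There is a subspace $V$ with $d[A;U_V]\le6d[A;A]$.*

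**Theorem 4** ([1], [12, Theorem 1.2]). *Let $\Psi$ be a trilinear form over $\mathbb F_2$, and let $\Pr_{x,y}[\Psi(x,y,\cdot)=0]=2^{-k}$. Then $\Psi$ vanishes on a product of three subspaces of total codimension $O(k+1)$, with an explicit absolute constant.*

## 3. Results for Random Boolean Functions and Applications to Finite Actions

In this section we show that the entropy of a random Boolean function, applied to all entries of a random word, controls the number of distinct entries that carry information. We then combine this with Theorem 1.

Products of vectors are taken coordinatewise, and $V^2$ denotes the span of the products of elements of $V$. The first lemma is a form of Kneser's theorem for codes [13].

**Lemma 5.** *For every subspace $V\subseteq\mathbb F_2^n$ there are $\dim V$ disjoint sets of coordinates, called blocks, whose indicator vectors span a space containing a subspace of $V$ of codimension at most $2(\dim V^2-\dim V)$.*

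*Proof.* Take a generator matrix of $V$ that contains an identity submatrix. Each block consists of the coordinates whose column is a given unit vector. Among the columns of weight at least two, choose a basis $v_1,\dots,v_t$ of their span. The words vanishing at these $t$ coordinates lie in the span of the blocks. It remains to bound $t$.

The dimension of $V^2$ equals that of the span of the matrices $vv^{\mathsf T}$, where $v$ runs over the columns. Let $\mathcal D$ be the binary space of sets $I\subseteq[t]$ for which $\sum_{i\in I}v_iv_i^{\mathsf T}$ is diagonal. The unit columns give all diagonal matrices, so

$$\dim V^2\ge\dim V+t-\dim\mathcal D.$$

For $I\in\mathcal D$ let $\Sigma(I)$ be the support of this diagonal. By linear independence, the column space of the sum is the span of the $v_i$ with $i\in I$. Hence these vectors are supported in $\Sigma(I)$.

Now let $I,I'\in\mathcal D$. The vectors indexed by $I\cap I'$ are supported in $\Sigma(I)\cap\Sigma(I')$. Those indexed by $I\setminus I'$ are supported in $\Sigma(I)\cap\Sigma(I\triangle I')=\Sigma(I)\setminus\Sigma(I')$. The two partial sums have disjoint supports, so both are diagonal. Thus $\mathcal D$ is closed under intersection and is spanned by disjoint sets. It contains no singleton, so $\dim\mathcal D\le t/2$. ∎

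For $Y=(Y_1,\dots,Y_n)\in\mathcal Q^n$ and $\phi:\mathcal Q\to\mathbb F_2$, write $\phi(Y)=(\phi(Y_i))_i$. The symbol $\mathbb E_\phi$ denotes the average over all such $\phi$.

**Lemma 6.** *Let $Y$ be a random word in $\mathcal Q^n$, let $Q=|\mathcal Q|\ge2$, and let $1\le t\le n$ be an integer. There is a random variable $Z$ with*

$$H(Z)=O\big(n(t+t^{-1}\log Q)\big),\qquad \mathbb E\,\nu(Z)\le\mathbb E_\phi H(\phi(Y))+Q+O(n/t).$$

*Here $\nu(z)$ is the number of distinct non-constant functions among $Y_1,\dots,Y_n$ on the support of $(Y|Z=z)$. The constants are absolute and explicit.*

*Proof.* Let $\phi_1,\phi_2,\dots$ be independent uniform maps, independent of $Y$. Put $\xi_j=\phi_j(Y)$ and $\eta_j=H(\xi_{j+1}|\xi_1,\dots,\xi_j)$. By exchangeability the $\eta_j$ are nonincreasing. Moreover $\eta_0\le n$ and $\eta_0\le\mathbb E_\phi H(\phi(Y))+Q$.

Put $\Delta=n/t$ and choose $j<2t$ with $\eta_j-\eta_{j+2}\le\Delta$. Let $Z_0=(\xi_1,\dots,\xi_{j+1})$. Call $\phi(Y)$ *fresh* if $\phi$ is uniform and independent of $(Y,\phi_1,\dots,\phi_{j+1})$. All fresh vectors have the same joint law with $Z_0$.

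*Step 1: sums.* Condition on $\xi_1,\dots,\xi_j$, and take $A=\xi_{j+2}$ and $B=\xi_{j+1}+\xi_{j+2}$. Then $A$, $B$ and $A+B$ all have conditional entropy $\eta_j$. The conditional mutual information of $A$ and $B$ is $\eta_j-\eta_{j+1}\le\Delta$. Given $Z_0$, the vector $B$ is a translate of $A$. The two parts of Theorem 3 therefore give a subspace $V=V(Z_0)$ with $\mathbb E\,d[(A|Z_0);U_V]\le18\Delta$.

Let $\pi$ be reduction modulo $V$. We have

$$2d[A;U_V]=H(\pi A)+\big(H(\pi A)+\dim V-H(A)\big),$$

and both summands are nonnegative. Hence every fresh $\xi$ satisfies

$$H(\pi\xi|Z_0)=O(\Delta),\qquad \mathbb E\dim V\le\eta_{j+1}+O(\Delta).\tag{1}$$

*Step 2: products.* Write $\xi,\xi',\xi''$ for $\xi_{j+2},\xi_{j+3},\xi_{j+4}$. The vector $\xi\xi'+\xi''$ is also fresh. By (1), the triple $Z'=(\pi\xi,\pi\xi',\pi(\xi\xi'))$ has entropy $O(\Delta)$ given $Z_0$. Thus

$$H(\xi,\xi'|Z_0,Z')\ge\eta_{j+1}+\eta_{j+2}-O(\Delta)\ge2\,\mathbb E\dim V-O(\Delta).$$

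Define $k$ by $2^{-k}=\Pr_{v,v'\in V}[vv'\in V]$. Given $Z_0$ and $Z'$, there are at most $2^{2\dim V-k}$ possible pairs $(\xi,\xi')$. To see this, bound the number of solutions of a linear system by that of the homogeneous system, first in $\xi'$ and then in $\xi$. It follows that $\mathbb Ek=O(\Delta)$.

Apply Theorem 4 to $(v,v',w)\mapsto\langle w,vv'\rangle$ on $V\times V\times V^\perp$, and intersect the first two subspaces. This gives $V'\subseteq V$ of codimension $O(k+1)$ with $\dim V'^2\le\dim V+O(k+1)$. By Lemma 5 there are at most $\dim V$ blocks whose span $\mathcal A$ contains a subspace of $V$ of codimension $O(k+1)$. Hence every fresh $\xi$ satisfies

$$H(\xi\bmod\mathcal A\,|\,Z_0)=O(\Delta).\tag{2}$$

*Step 3: decoding.* Let $\Phi:\mathcal Q\to\mathbb F_2^J$ consist of $J=\lceil4\log Q\rceil+1$ new independent uniform maps. With probability at least $1/2$, the sums $\Phi(y)+\Phi(y')$ over unordered pairs $y\ne y'$ are nonzero and distinct. Let $Z_1$ list the $J$ component vectors of $\Phi(Y)$ modulo $\mathcal A$. By (2) we can fix a map $\Phi$ with this property for which $H(Z_1|Z_0)=O(J\Delta)$.

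The pair $(Z_0,Z_1)$ determines $Y_i$ outside the blocks. It also determines $\Phi(Y_i)+\Phi(Y_{i'})$ for $i,i'$ in the same block. If all these sums vanish on a block, the entries of that block are equal. Otherwise some unordered pair $\{Y_i,Y_{i'}\}$ is known. One further bit then determines $Y_i$, and with it the whole block.

Let $Z$ consist of $Z_0$, $Z_1$ and these bits. Then $H(Z)\le2tn+O(J\Delta)+n$ and $\nu(Z)\le\dim V$. The claim follows from (1). ∎

We now fix a test, a radius $\rho\ge r_0$ and an integer $m$. A *label* consists of one of $|B_{4\rho}|$ colours and a data vector in $\mathbb F_2^m$.

**Definition 7.** A *chart* is a labelling $x$ of $B_{2\rho}$ with the following properties.

- (C1) If $w$ and $w'$ have the same colour, then $x(wg)=x(w'g)$ whenever $wg,w'g\in B_{2\rho}$.
- (C2) For $w\in B_\rho$, the set of $g\in B_{r_0}$ for which $wg$ and $w$ have the same colour belongs to $\mathcal P$.

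We write $u(x)$ for the data at $e$. The *view* at $w\in B_\rho$ is the labelling $g\mapsto x(wg)$ of $B_\rho$. Let $\mathcal Q$ be the set of all labellings of $B_\rho$. For $\phi:\mathcal Q\to\mathbb F_2$, let $\phi[x]$ list the values of $\phi$ on the $|B_\rho|$ views of $x$. For tuples of charts, $u$ and $\phi[\cdot]$ act entrywise.

**Theorem 8.** *Given a machine $M$ and an integer $K\ge2$, one can compute $\rho$ and $m\ge K$ such that the charts for the test of $M$ have the following properties.*

1. *If $M$ halts, then for all multiples $n$ of some fixed integer there is a set of $n$-tuples of charts on which $u$ is a bijection onto $\mathbb F_2^{mn}$ and each $\phi[\cdot]$ takes at most $2^n$ values.*
2. *If $M$ does not halt, then for every $n$ and every random $n$-tuple $X$ of charts,*

$$H(u(X))\le\frac mK\Big(n+\mathbb E_\phi H(\phi[X])\Big).\tag{3}$$

*Proof.* For part 1, take a $\Gamma$-set $\Omega$ with $n$ points that all pass. Disjoint unions provide one for every multiple $n$ of a fixed integer. Colour $\Omega$ greedily so that distinct points at distance at most $4\rho$ have different colours, and assign arbitrary data to the points. For $\omega\in\Omega$, take the chart that gives $g$ the label of $\omega g$. Its view at $w$ depends only on $\omega w$. So $\phi[\cdot]$ is determined by one bit for each point.

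For part 2, put $\beta=\gamma/(|B_{r_0}|(|S|+1))$. Choose a multiple $\rho$ of $r_0+1$ with $(1+\beta)^{\rho/(r_0+1)}\ge K$. Apply Lemma 6 to the $n|B_\rho|$ views, with $t=\lceil\sqrt m\rceil$, assuming for the moment that $n\ge t$. Add all colours to $Z$. This does not increase $\nu$.

Fix a value $z$. Regard each $X_i(g)$ as a function on the support of $(X|Z=z)$, and call this function a *symbol*. For $j\le\rho$, let $\Pi_j$ be the set of patterns

$$(X_i(wg))_{g\in B_j},\qquad i\le n,\quad w\in B_j,$$

that contain a non-constant symbol. Then $|\Pi_\rho|=\nu(z)$ and $H(u(X)|Z=z)\le m|\Pi_0|$. We claim that

$$|\Pi_k|\ge(1+\beta)|\Pi_j|\qquad\text{for }k=j+r_0+1\le\rho.\tag{4}$$

For a pattern $p$, write $p_{g,l}=(p(gg'))_{g'\in B_l}$. If $l\le l'\le\rho$ and $g\in B_{l'-l}$, then every member of $\Pi_l$ equals $p_{g,l}$ for some $p\in\Pi_{l'}$: move the centre from $w$ to $wg^{-1}$. In particular $|\Pi_l|$ is nondecreasing in $l$.

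Suppose that (4) fails, and put $v=|\Pi_j|$. For each $a\in S\cup\{e\}$, choose a subset of $\Pi_{j+1}$ that $p\mapsto p_{a,j}$ maps bijectively onto $\Pi_j$. The intersection $A$ of these subsets has at least $v-|S|\beta v$ elements. For $a\in S$, extend the injection $p_{e,j}\mapsto p_{a,j}$, $p\in A$, to a permutation of $\Pi_j$. This makes $\Pi_j$ a $\Gamma$-set.

For each $g\in B_{r_0}$, at least $|A|$ members $p$ of $\Pi_k$ satisfy $p_{g,j+1}\in A$. Hence fewer than $|B_{r_0}|(|S|+1)\beta v=\gamma v$ members violate this condition for some $g$.

Every other $p\in\Pi_k$ satisfies $p_{ga,j}=p_{g,j}\cdot a$ for all $g\in B_{r_0}$ and $a\in S$. Induction on word length gives $p_{g,j}=p_{e,j}\cdot g$ for $g\in B_{r_0}$. By (C1), $g$ fixes $p_{e,j}$ exactly when $p$ has the same colour at $g$ and at $e$. By (C2), the point $p_{e,j}$ passes. Since every point of $\Pi_j$ has the form $p_{e,j}$, fewer than $\gamma v$ points fail. This contradicts Theorem 1 and proves (4).

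Thus $|\Pi_0|\le\nu(z)/K$. Since $\log|\mathcal Q|=|B_\rho|(m+\log|B_{4\rho}|)$, we obtain

$$H(u(X))\le H(Z)+\frac mK\mathbb E\nu(Z)\le c_1\sqrt m\,n+\frac mK\Big(\mathbb E_\phi H(\phi[X])+|\mathcal Q|\Big),$$

where $c_1$ is computable and independent of $m$ and $n$. Choose $m\ge K$ with $c_1\sqrt m\le m/K$. Applying the inequality to many independent copies of $X$ removes both the term $|\mathcal Q|$ and the assumption $n\ge t$. ∎

## 4. Computability of the Channel Reliability Function

In this section we turn the gap in Theorem 8 into the gap between the two classical bounds.

**Theorem 9.** *Given a profile $f$, a rational $\varepsilon\in(0,1/2)$ and a Turing machine $M$, one can compute a positive rational channel $W$ and an integer $c$ with $|C(W)-c|<\varepsilon c$, such that the following hold for all $r\in[\varepsilon,1-\varepsilon]$ and $R=rc$.*

1. *$|E_{\rm sp}(W,R)-cf(r)|\le\varepsilon c$ and $|E_{\rm r}(W,R)-cf_{\rm r}(r)|\le\varepsilon c$.*
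2. *If $M$ halts, then $E(W,R)\ge E_{\rm sp}(W,R)-\varepsilon c$.*
3. *If $M$ does not halt, then $E(W,R)\le E_{\rm r}(W,R)+\varepsilon c$.*

We construct the channel and then prove the three parts in order.

### 4.1. Construction of the Channel

Let $\Lambda\ge1$ be an integer Lipschitz constant for $f$. Let $\delta\le\varepsilon/(100\Lambda)$ be a power of $1/2$. Apply Theorem 8 with $K=2^{10}\delta^{-6}$.

We may assume that a chart exists. If none exists, then $M$ does not halt, and we replace it by a fixed non-halting machine that has charts for every $\rho\ge r_0$. Such a machine exists, since otherwise non-halting would be recursively enumerable. Using constant data, we see that every value of $u$ occurs.

Let $N=2^{|\mathcal Q|}$ be the number of maps $\phi$. Choose a power of two $G\ge16\delta^{-6}|B_\rho|^2N$, and put

$$D=GN,\qquad L=D^{3D+2},\qquad T=\delta^3L.$$

Finally choose a large multiple $b$ of $L$, and put

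$$c=Gbm,\qquad s=\frac{3c}{\delta L},\qquad h=\frac{5Gb}{\delta},\qquad \ell=Db|B_\rho|.$$

Note that $c/L\le Gb$ and $s\le h\le\delta c/3$. From now on, constants in $O(\cdot)$ may depend on the parameters chosen before $b$, but not on $r$ or the block length. They are computable, so the requirement that $b$ be large is effective.

**Inputs.** A letter $x$ consists of $G$ groups of $b$ charts, together with a *key* $k_j\in\mathbb F_2^s$ and a *pad* $z_j\in\mathbb F_2^h$ for each *stage* $j=0,\dots,L-1$. Let $u\in\mathbb F_2^c$ collect the values of $u$ on all its charts.

Number the pairs consisting of a group and a map $\phi$ by $d=1,\dots,D$, and call them *checks*. Let $Y_d(x)$ be the value of $\phi[\cdot]$ on that group. It has $b|B_\rho|$ bits.

Write the stage $j$ with $3D+2$ digits in base $D$, most significant first. Check $d$ is *on* at stage $j$ if digit number $3d$ is divisible by $N$. Let $F_j(x)\in\mathbb F_2^\ell$ list all $Y_d(x)$, with zeros in place of the checks that are off.

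**Hash functions.** Fix $2\ell+1$ maps $\chi:\mathbb F_2^\ell\to\mathbb F_2^h$ such that

$$\text{if }|A|=2^{h+1},\text{ then }y\in\chi(A)\text{ for at least half of the pairs }(\chi,y).\tag{5}$$

This is a disperser [16]. For random maps, a fixed $A$ is mapped into a fixed set of at most half the pairs with probability at most $2^{-(2\ell+1)|A|}$, by the inequality of arithmetic and geometric means. There are at most $2^{\ell|A|+(2\ell+1)2^h}$ choices of $A$ and this set. So suitable maps exist and can be found by search.

**Outputs.** Let $\Theta=\{0,\delta,2\delta,\dots,1\}$, and let $[v]_\theta$ denote the first $\theta c$ bits of $v$. The channel draws a *state* with three independent components.

- A *length* $\theta\in\Theta$. Each $\theta<1$ has probability $2^{-\lceil cf(\theta)\rceil}$, and $\theta=1$ has the remaining probability.
- A uniformly random map $\psi:\mathbb F_2^s\to\mathbb F_2^c$.
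- A *mode* from the table below. Each mode other than the plain one has probability $b^{-3}$.

| Mode | Value |
|---|---|
| plain | $[u]_\theta$ |
| $(j,\chi)$ | $\big(k_0,\dots,k_{j-1},\ \chi(F_j(x))+z_j,\ [u+\psi(k_j)]_\theta\big)$ |
| final | $(k_0,\dots,k_{L-1})$ |

The output is the state together with the value. With probability $\tau=2^{-\Lambda c/\delta}$, it is replaced by a uniformly random output symbol. The resulting channel $W$ is positive and rational.

### 4.2. The Capacity and the Two Classical Bounds

There are $O(b)$ modes, each with a value of $O(b)$ bits. Hence $C(W)\le c+O(1/b)$. With probability $1-O(b^{-2})$ the output is in the plain mode and shows all of $u$. Fano's inequality gives $C(W)\ge c-O(1)$.

For $\theta\in\Theta$, the outputs in the plain mode with length $\theta$ give

$$E_0(\lambda)\le c\big(f(\theta)+\lambda\theta\big)+3.$$

For the opposite bound, take $u$ and the keys uniform and independent. In a state of length $\theta$, every value then has probability at most $2^{-\theta c}$. The sum in the definition of $E_0$ is thus at most $2^\lambda\big(\tau+\sum_{\theta\in\Theta}2^{-cf(\theta)-\lambda\theta c}\big)$. Since $\tau\le2^{-cf(0)}$,

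$$E_0(\lambda)\ge c\min_{0\le\theta\le1}\big(f(\theta)+\lambda\theta\big)-O(1)\qquad(0\le\lambda\le\Lambda).$$

By convexity, the maximum of $\min_\theta(f(\theta)+\lambda(\theta-r))$ equals $f(r)$ over $0\le\lambda\le\Lambda$, and equals $f_{\rm r}(r)$ over $0\le\lambda\le1$. For the upper bounds we round $r$, respectively the minimizer in Definition 2, down to $\Theta$. For large $b$ this gives

$$|E_{\rm sp}(W,rc)-cf(r)|\le2\Lambda\delta c,\qquad|E_{\rm r}(W,rc)-cf_{\rm r}(r)|\le2\Lambda\delta c.\tag{6}$$

This proves part 1.

### 4.3. The Lower Bound for Halting Machines

**Lemma 10.** *If $M$ halts, then $E(W,rc)\ge c(f(r)-6\Lambda\delta)$.*

*Proof.* Let $n$ be a large multiple of the integer in Theorem 8(1). For each group, use the set given there for $nb$ charts, and place $b$ charts at each position. Thus any vector in $(\mathbb F_2^c)^n$ can be chosen as $u$, while each check takes at most $2^{bn}$ values on the resulting words.

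On average $G$ checks are on at a stage. Call a stage *light* if at most $2G$ are on. At least $L/2$ stages are light. At a light stage, $F_j$ takes at most $2^{2Gbn}$ values on our words.

A message $\mu$ has one component $\mu_j$ for each light stage. Choose a common size for the components so that the number of messages lies between $4\cdot2^{rcn}$ and $8\cdot2^{rcn}$. Each component then has at most $2^{2cn/L}$ values.

For each message, choose $u$ uniformly and independently. For light $j$, let the keys and pads of stage $j$ at all positions be independent uniformly random functions of $\mu_{\le j}$. Set the other keys and pads to zero.

Call $\mu$ *bad* if some other message, first differing from it at stage $j$, has one of the following properties.

1. The two keys $k_j$ agree at $\delta n$ or more positions.
2. At $\delta n$ or more positions, the two values $\chi(F_j)+z_j$ agree for some $\chi$.
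3. For some $(\theta_i)\in\Theta^n$ with $\sum_i\theta_i\ge(r+\delta)n$, the prefixes $[u_i]_{\theta_i}$ agree at all positions.

For the first two events, take the union over $j$, the differing component and, in the second case, the possible values of $F_j$. The three probabilities are at most

$$L2^{2cn/L+n-s\delta n},\qquad L2^{2cn/L+2Gbn+n}\big((2\ell+1)2^{-h}\big)^{\delta n},\qquad8|\Theta|^n2^{-\delta cn}.$$

For large $b$ they tend to zero as $n\to\infty$. Fix a code in which at least half the messages are not bad, and keep only those.

Consider two remaining words whose messages first differ at stage $j$. Outside $2\delta n$ positions, they can have equal values only in the plain mode or in a mode $(j',\chi)$ with $j'<j$. In both cases equal values imply equal prefixes $[u]_\theta$.

The decoder chooses a word consistent with the output at all but $\delta n$ positions. More than $\delta n$ outputs are replaced with probability at most $2^{n-\Lambda cn}$. If this does not happen, an error requires another word with the same values as the sent word at all but $2\delta n$ positions. Since the third event does not occur, the lengths must then satisfy $\sum_i\theta_i<(r+5\delta)n$. By convexity of $f$, this has probability at most $|\Theta|^n2^{-cnf(r+5\delta)}$. ∎

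Together with (6), this proves part 2.

### 4.4. The Upper Bound for Non-Halting Machines

An arbitrary code need not move its positions through the stages together. The next lemma shows that this does not help, because different checks are switched on at very different time scales. For a set $P$ of positions, write $u_P$ for the values of $u$ on $P$.

**Lemma 11.** *Suppose that $M$ does not halt. Let $X$ be a random input word of length $n$. For $t=1,\dots,T$, let $U_t$ be a set of at least $\delta n$ positions. For $i\in U_t$, let $j_t(i)$ be a stage, strictly increasing in $t$ for each $i$. Assume that*

$$H\big((F_{j_t(i)}(X_i))_{i\in U_t}\big)\le4hn\qquad\text{for all }t.\tag{7}$$

*Then some $P\subseteq\bigcup_tU_t$ satisfies $|P|\ge\delta n/4$ and $H(u_P)\le\delta^2cn$.*

*Proof.* For $0\le d\le D$, divide the times into $D^{3d+1}$ equal intervals, the *windows of level $d$*. Let $\mathbb E_d$ denote averaging within these windows, and $\mathbb E$ averaging over all times. Entropies are always taken at a fixed time. Put $\alpha=\delta/4$.

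*Step 1: the checks are equidistributed.* Fix a position $i$, and define the following functions of $t$.

- $a$ is the indicator of $i\in U_t$, and $\bar a_d=\mathbb E_da$.
- $a'_d$ is the indicator that $i\in U_t$ and check $d$ is on at $j_t(i)$.
- $o_d$ is the indicator that $a'_d=a$ throughout the level-$d$ window of $t$.

For $1\le d\le D$, define the sets of positions

$$I_d(t)=\{i:o_d=1,\ \bar a_d\ge\alpha\},\qquad P_d(t)=\{i:\bar a_{d-1}\ge2\alpha\}.$$

They are constant on the windows of levels $d$ and $d-1$, respectively. For $i\in P_d$ we have $\mathbf 1[i\in I_d]\ge o_d\bar a_d-|\bar a_d-\bar a_{d-1}|$. Therefore

$$\mathbb E_{d-1}\mathbf 1[i\in I_d]\ge\frac{2\alpha}N-e_{i,d}\qquad(i\in P_d),\tag{8}$$

where

$$e_{i,d}=\mathbb E_{d-1}|\bar a_d-\bar a_{d-1}|+\mathbb E_{d-1}(a'_d-o_da)+\big|\mathbb E_{d-1}(a'_d-a/N)\big|.$$

We bound the means of the three terms. The first terms sum over $d$ to at most $\sqrt D$, by orthogonality of martingale differences. The second term has mean at most $1/D$, because the first $3d$ digits of $j_t(i)$ change in at most $D^{3d}$ windows of level $d$.

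For the third term, let $g$ be the indicator of the set of stages $j_t(i)$. Let $g_k$ be its average over the stages with the same first $k$ digits. By monotonicity, the windows of level $d-1$ correspond to a division of the stages into $D^{3d-2}$ consecutive intervals.

Now group the stages by their first $3d-1$ digits. The groups cut by this division contain at most $L/D$ stages. On any other group, check $d$ is on exactly a fraction $1/N$ of the time, and this is decided by digit $3d$. Hence the third term has mean at most $(L/T)\big(1/D+\|g_{3d}-g_{3d-1}\|_1\big)$, where the norm uses the uniform measure on stages. Using orthogonality again, we obtain

$$\sum_d\mathbb Ee_{i,d}\le4\delta^{-3}\sqrt D.\tag{9}$$

*Step 2: two applications of Shearer's argument.* Let $\mathbf Y_t$ list the variables $Y_d(X_i)$ with $i\in I_d(t)$, ordered first by $d$ and then by $i$. The entropy of the entry $(d,i)$ given the earlier entries is constant on windows of level $d$. In such a window, the list in (7) contains this entry at least a fraction $\alpha$ of the time. The chain rule gives

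$$\mathbb EH(\mathbf Y_t)\le4hn/\alpha=80\delta^{-2}Gbn.\tag{10}$$

Let $\mathbf Y_t^{<d}$ be the part of the list belonging to checks before $d$. For $i\in P_d$, put

$$w_{i,d}=H\big(Y_d(X_i)\,\big|\,\mathbf Y_t^{<d},\ (Y_d(X_{i'}))_{i'\in P_d,\,i'<i}\big).$$

This is at most $b|B_\rho|$ and is constant on windows of level $d-1$. The chain rule also gives $H(\mathbf Y_t)\ge\sum_d\sum_{i\in I_d\cap P_d}w_{i,d}$.

Put $P=P(t)=\bigcap_dP_d(t)$, and write $Y_{d,P}=(Y_d(X_i))_{i\in P}$. Then $\sum_{i\in P_d}w_{i,d}\ge H(Y_{d,P}|\mathbf Y_t)$. By (8) and (9),

$$\mathbb EH(\mathbf Y_t)\ge\frac{2\alpha}N\sum_d\mathbb EH(Y_{d,P}|\mathbf Y_t)-4\delta^{-3}\sqrt D\,|B_\rho|bn.$$

Our choice of $G$ makes the last term at most $Gbn$. With (10), we get

$$\frac1N\sum_d\mathbb EH(Y_{d,P}|\mathbf Y_t)\le162\delta^{-3}Gbn.$$

*Step 3: the entropy inequality.* Apply (3) to the $b|P|$ charts of each group, conditionally on each value of $\mathbf Y_t$. Since $m\ge K$,

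$$\mathbb EH(u_P)\le\mathbb EH(\mathbf Y_t)+\frac mK\big(1+162\delta^{-3}\big)Gbn\le\frac{243\,cn}{K\delta^3}.$$

For each $i$, the times with $i\notin P(t)$ form a disjoint union of windows on which $a$ has mean below $2\alpha$. Hence $\mathbb E|P|\ge(\delta-2\alpha)n=\delta n/2$. So $|P|\ge\delta n/4$ at a fraction at least $\delta/4$ of the times. At one of these times, $H(u_P)\le972cn/(K\delta^4)\le\delta^2cn$. Finally, $P\subseteq\bigcup_tU_t$ because $\bar a_0>0$ on $P$. ∎

**Lemma 12.** *If $M$ does not halt, then for every $\theta\in\Theta$,*

$$E(W,rc)\le c\big(f(\theta)+\max\{\theta-r,0\}+24\Lambda\delta\big).$$

*Proof.* Take any code with $\lceil2^{rcn}\rceil$ messages. Suppose first that two messages have the same prefixes $[u]_\theta$ at all positions. The plain mode with length $\theta$ confuses them, so the error probability is at least $\frac12\,2^{-(cf(\theta)+3)n}$. We may therefore assume that the prefix vectors are distinct.

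*Step 1: passing to a subcode.* We maintain a subcode $\mathcal S$, a set of *closed* positions and a number $j(i)\in\{0,\dots,L\}$ for each position. On $\mathcal S$, the value $u$ is constant at each closed position, and the keys before stage $j(i)$ are constant at position $i$. Initially $\mathcal S$ is the whole code, no position is closed, and all $j(i)=0$.

A position is *open* if it is not closed and $j(i)<L$. A set of open positions is *large* if it has at least $\delta n$ elements. For a set $U$ of open positions, let $k_U$ and $F_U$ list $k_{j(i)}$ and $F_{j(i)}$ at the positions $i\in U$. To *advance* $U$ is to increase all these $j(i)$ by one. Frequencies refer to the current $\mathcal S$. A word is *$U$-heavy* if its value of $F_U$ has frequency at least $2^{-4hn}$.

Repeatedly perform the first applicable move.

- (a) Some set $P$ of at least $\delta n/4$ unclosed positions has a value of $u_P$ with frequency at least $2^{-\delta^2cn}$. Restrict to this value and close $P$.
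- (b) Some large $U$ has a value of $k_U$ with frequency at least $2^{-10n}$. Restrict to this value and advance $U$.
- (c) For some large $U$, the $U$-heavy words have frequency at least $2^{-n-1}$. Restrict to them, then restrict to a most frequent value of $k_U$, and advance $U$.

There are at most $4/\delta$ moves (a) and at most $L/\delta$ other moves. After a move (c), the list $F_U$ used in that move takes at most $2^{4hn}$ values on all later subcodes. Suppose that $T$ moves (c) have occurred with no move (a) between them. Lemma 11, applied to a uniform word of $\mathcal S$, shows that (a) is then applicable.

Hence there are at most $(4/\delta+1)T\le5\delta^2L$ moves (c). Each lowers $\log|\mathcal S|$ by at most $(s+2)n$. The total loss is at most $19\delta cn+O(1)n$, so the process ends with

$$|\mathcal S|\ge2^{(r-20\delta)cn}.\tag{11}$$

From now on $\mathcal S$ and the stages are fixed. Let $O$ be the set of open positions.

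*Step 2: making the hashes agree.* Discard all words that are $U$-heavy for some large $U$. Since (c) is not applicable, at least half of $\mathcal S$ remains. Divide the remaining words into classes according to $k_O$. The *weight* of a class is its size at this point divided by $|\mathcal S|$. Discard the classes of weight below $2^{-sn-2}$. The remaining weight is at least $1/4$.

We now process the positions $i\in O$ one by one, shrinking some classes and discarding others. Weights keep their original values. First restrict each class to a most frequent value of its pad $z_{j(i)}$ at position $i$. Call a class *poor* if some value of $F_{j(i)}$ at position $i$ now has frequency at least $2^{-h-1}$ within it.

If the poor classes carry at least half the surviving weight, keep only them and restrict each to such a value. Put $i$ into a set $U^*$.

Otherwise, consider a class that is not poor. Its distribution of $F_{j(i)}$ is a mixture of uniform distributions on sets of size $2^{h+1}$. By (5), for at least a third of the pairs $(\chi,y)$, the equation $\chi(F_{j(i)})+z_{j(i)}=y$ has a solution in sets of total mixture probability at least $1/4$. It then holds with frequency at least $2^{-h-3}$ in the class. Choose a pair $(\chi_i,y_i)$ for which this is true of classes carrying at least a third of the non-poor weight. Keep those classes, and restrict them to the solutions of the equation.

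Each round keeps at least $1/8$ of the weight, and at least a fraction $2^{-2h-3}$ of each surviving class. Let $\mathcal S'$ be the final set of words. Each final class has at least

$$2^{-(2h+3+s)n-2}|\mathcal S|\ge2^{-4hn}|\mathcal S|$$

words, and $F_{U^*}$ is constant on it. Since heavy words were discarded, $|U^*|<\delta n$.

Fix $x\in\mathcal S'$. Since (b) is not applicable, the classes whose keys agree with those of $x$ at $\delta n$ or more open positions have total weight below $2^{-9n}$. The surviving weight is at least $8^{-n}/4$. By (11) and the pigeonhole principle, there is a set $U'\subseteq O$ with $|U'|<\delta n$ and at least

$$2^{-3hn}|\mathcal S|\ge2^{(r-21\delta)cn}\tag{12}$$

words $x'\ne x$ of $\mathcal S'$ whose keys $k_O$ agree with those of $x$ exactly on $U'$. Call these words the *partners* of $x$.

*Step 3: the error probability.* Put $A=O\setminus(U^*\cup U')$. Consider the event that no output is replaced and that the lengths and modes are as follows.

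- On $U^*\cup U'$, the length is $0$ and the mode is plain. Elsewhere the length is $\theta$.
- At closed positions the mode is plain.
- At unclosed positions with $j(i)=L$ the mode is final.
- At $i\in A$ the mode is $(j(i),\chi_i)$.

This event has probability at least

$$2^{-(f(\theta)+2\Lambda\delta)cn}(4b^3)^{-n}.\tag{13}$$

On this event, a partner $x'$ has the same output as $x$ exactly when the masked prefixes agree at all positions of $A$. Call this event $\mathcal E_{x'}$. The keys differ on $A$, so its probability over the maps $\psi$ is $2^{-\theta c|A|}$.

Let $x''$ be another partner, and let $A'\subseteq A$ be the set where the prefixes $[u]_\theta$ of $x'$ and $x''$ differ. Then $\Pr[\mathcal E_{x''}|\mathcal E_{x'}]\le2^{-\theta c|A'|}$. Indeed, at a position of $A'$, equal keys make the two events incompatible, and different keys give independent masks.

Since the prefix vectors are distinct, at most $2^{\theta c(|A'|+n-|A|)}$ words $x''$ correspond to a given $A'$. Including the term $x''=x'$, we get

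$$\sum_{x''}\Pr[\mathcal E_{x''}|\mathcal E_{x'}]\le2^n2^{\theta c(n-|A|)}.$$

By (12) and the second moment inequality, some partner has the same output as $x$ with conditional probability at least

$$2^{(r-21\delta)cn}\,2^{-(\theta c+1)n}.\tag{14}$$

For each state sequence without replacements, at least half the words of $\mathcal S'$ that share their output with another word of $\mathcal S'$ are decoded incorrectly. Averaging over $x\in\mathcal S'$, the maximal error probability is at least half the product of (13) and (14). Its exponent is at most

$$c\big(f(\theta)+\theta-r+(2\Lambda+21)\delta\big)+O(\log b).$$

For large $b$ this proves the lemma. ∎

Round the minimizer in Definition 2 down to $\Theta$. Lemma 12 then gives $E(W,rc)\le c(f_{\rm r}(r)+25\Lambda\delta)$. Together with (6), this proves part 3 and completes the proof of Theorem 9. ∎

**Remark 13.** Rates near zero must be excluded. For positive channels, $\lim_{R\downarrow0}E(W,R)$ is given by the single-letter expurgation bound [15] and is therefore computable.

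## 5. Consequences for Upper and Lower Bounds

In this section we return to the question of [3] about computable bounds. Let $B(W,R)$ be defined for positive rational channels and rational $0<R<C(W)$. We call $B$ *approximable from above* if the set of triples $(W,R,q)$ with $q$ rational and $B(W,R)<q$ is recursively enumerable. This includes all computable bounds and all infima of computable sequences of bounds, such as hierarchies of linear or semidefinite programs.

**Corollary 14.** *Let $B$ be approximable from above, and fix $f$ and $\varepsilon$ as in Theorem 9.*

1. *If $B\ge E$, then one of the channels of Theorem 9 satisfies, at all rational rates in $[\varepsilon c,(1-\varepsilon)c]$,*
$$B\ge E_{\rm sp}-\varepsilon c\qquad\text{although}\qquad E\le E_{\rm r}+\varepsilon c.$$
2. *If $B\le E$, then for every finite set of rationals $r\in[\varepsilon,1-\varepsilon]$, one of these channels satisfies, at all the rates $rc$,*
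$$B<E_{\rm r}+2\varepsilon c\qquad\text{although}\qquad E\ge E_{\rm sp}-\varepsilon c.$$

*Proof.* For part 1, consider the machines whose channel has $B<E_{\rm sp}-\varepsilon c$ at some rational rate in the interval. This set is recursively enumerable and contains no halting machine. So it omits some non-halting machine.

For part 2, consider the machines whose channel has $B<E_{\rm r}+2\varepsilon c$ at all the given rates. This set is recursively enumerable and contains every non-halting machine. So it also contains a halting machine. ∎

**Corollary 15.** *Fix an integer $A\ge2$. No algorithm, given a positive rational channel $W$ on arbitrary finite alphabets and a rational $0<R<C(W)/A$, always returns a rational $q$ with*

$$\frac1A\,E(W,AR)\le q\le A\,E(W,R/A).$$

*Proof.* Take $f(r)=8A^2(1-r)$, so that $f_{\rm r}(r)=1-r$. Let $\varepsilon=1/(2A^2)$ and $R=c/(2A)$. If $M$ halts, Theorem 9 gives $q\ge3Ac$. Otherwise it gives $q\le2Ac$. The algorithm would therefore decide the halting problem. ∎

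## 6. Conclusions

For positive rational channels, an algorithm can enclose the reliability function between the random coding bound and the sphere packing bound. We have shown that in the worst case this enclosure cannot be narrowed by any fixed fraction of the capacity, at rates bounded away from zero relative to the capacity. For every prescribed profile, it is undecidable which of the two curves the reliability function follows. Better bounds for particular channels or classes of channels remain possible.

The alphabets in our construction are very large and depend on the machine. We make no claim about the values of the reliability function for fixed small alphabets, such as those of the binary symmetric channel. Our upper bound also allows erasures at a small fraction of the positions, so it does not decide whether the zero-error capacity of a rational channel is computable.
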